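\documentclass{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{An elementary proof of the limit theorem for extreme z-scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simple proof of the theorem of Bagdonavi\v{c}ius and Petkevi\v{c}ius on the joint limit distribution of the largest z-scores in a location-scale model. Their tail condition says that the square root of the survival function becomes flat on the logarithmic scale. This observation removes the effect of parameter estimation by a single inequality. One argument covers the one-sided and the two-sided theorems and every choice of normalizing sequences. From extreme value theory it takes only the definition of a domain of attraction. We also correct the limit vector for extreme value indices other than $0$ and $1$.
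\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}}
Extreme z-scores; Location-scale models; Outlier tests; Uniform order statistics}

\section{Introduction}

Many outlier tests reject the observations with the largest z-scores, so their critical values depend on the distribution of extremes computed with estimated parameters. For normal samples, Bol'shev and Ubaidullaeva \cite{BU} obtained a Poisson limit for the number of observations rejected by Chauvenet's rule. For the largest studentized observation see \cite{Berman,IK}. Chauvenet's test for several outliers is considered in \cite{Pagurova}, and its version with a maximum likelihood estimator in \cite{Khalfina}.

Bagdonavi\v{c}ius and Petkevi\v{c}ius \cite{BP} found the joint limit of the $s$ largest z-scores for general $\sqrt n$-consistent estimators, including robust ones. This is their Theorem 3.1, and their Theorem 3.2 is its two-sided version. Their proof starts from the same statement for known parameters, which is quoted from \cite{dHF}. It then bounds the remainders using explicit normalizing constants. The two-sided version needs a second, longer argument.

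We prove both theorems at once, without quoting the case of known parameters. As in Chauvenet's rule and in \cite{BU}, each z-score is replaced by the expected number of observations exceeding it. The observation we add is that, under the tail condition of \cite{BP}, estimation hardly changes the \emph{square root} of this number.

In Section \ref{sec:model} we describe the model. In Section \ref{sec:results} we state the theorems and explain the idea of the proof. In Section \ref{sec:compare} we compare the new proof with the existing one. Complete proofs are given in Appendix \ref{sec:proofs}.

\section{Location-scale models and z-scores}
\label{sec:model}

Let $X_1,\ldots,X_n$ be independent with the c.d.f. $F(x)=F_0((x-\mu)/\sigma)$, $\mu\in\mathbf R$, $\sigma>0$. As in \cite{BP}, the baseline c.d.f. $F_0$ has a density $f_0$ which is continuous and unimodal on its support. Write $S=1-F_0$. Given estimators $\hat\mu$ and $\hat\sigma>0$, define the standardized observations and the z-scores by
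\[
Y_j=(X_j-\mu)/\sigma,\qquad \hat Y_j=(X_j-\hat\mu)/\hat\sigma .
\]
The $k$th smallest of $\zeta_1,\ldots,\zeta_n$ is written $\zeta_{(k)}$, and the $k$th smallest of their absolute values is written $|\zeta|_{(k)}$.

Put $G_0(x)=\exp(-e^{-x})$. For $\gamma>0$ put $G_\gamma(x)=\exp(-(1+\gamma x)^{-1/\gamma})$ if $1+\gamma x>0$, and $G_\gamma(x)=0$ otherwise. By definition (see \cite{dHF}), $F$ lies in the domain of attraction ${\cal G}_\gamma$ if
\begin{equation}\label{eq:doa}
F_0^n(a_nx+b_n)\to G_\gamma(x)\quad\text{for all }x\in\mathbf R
\end{equation}
for some $a_n>0$ and $b_n\in\mathbf R$. Any such sequences are called \emph{normalizing}.

Let $E_1,E_2,\ldots$ be independent standard exponential variables, and set $\Gamma_i=E_1+\cdots+E_i$. For fixed $s$ define $L_\gamma=(G_\gamma^{-1}(e^{-\Gamma_i}))_{i=1}^s$, that is,
\begin{equation}\label{eq:L}
L_0=(-\ln\Gamma_1,\ldots,-\ln\Gamma_s),\qquad
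L_\gamma=\Bigl(\frac{\Gamma_1^{-\gamma}-1}{\gamma},\ldots,\frac{\Gamma_s^{-\gamma}-1}{\gamma}\Bigr),\quad\gamma>0.
\end{equation}

\section{Limit theorems}
\label{sec:results}

\subsection{Statements}

The assumptions are those of \cite{BP}.

\medskip
\noindent\textbf{Condition A.}
\begin{itemize}
\item[a)] $(\hat\mu,\hat\sigma)\to(\mu,\sigma)$ in probability;
\item[b)] $\sqrt n\,(\hat\mu-\mu,\hat\sigma-\sigma)$ converges in distribution to a non-degenerate limit;
\item[c)] $r(x):=xf_0(x)/\sqrt{S(x)}\to0$ as $x\to\infty$.
\end{itemize}
Part c) presupposes that $S(x)>0$ for all $x$, and the proof in \cite{BP} uses this too. From a) and b) we need only that $\hat\mu-\mu$ and $\hat\sigma-\sigma$ are $O_P(n^{-1/2})$.

The first theorem concerns right outliers.

\begin{theorem}\label{th:one}
Let $F\in{\cal G}_\gamma$, $\gamma\ge0$, and assume Condition A. Then, for any normalizing sequences and any fixed $s$,
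\[
\Bigl(\frac{\hat Y_{(n)}-b_n}{a_n},\ldots,\frac{\hat Y_{(n-s+1)}-b_n}{a_n}\Bigr)\dto L_\gamma
\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{remark}\label{rem:gamma}\normalfont
For $\gamma=0$ and $\gamma=1$, which cover all the families tabulated in \cite{BP}, the vector \eqref{eq:L} is exactly the one given there. The arXiv version of \cite{BP} prints the limit $(\Gamma_i^{-1}-1)_{i=1}^s$ for every $\gamma>0$. For $\gamma\ne1$ this must be replaced by \eqref{eq:L}.

Indeed, let $S(x)=x^{-1/\gamma}$, $x\ge1$. Then \eqref{eq:doa} holds with $b_n=n^\gamma$, $a_n=\gamma n^\gamma$, and $r(x)=\gamma^{-1}x^{-1/(2\gamma)}\to0$. The estimators obtained by matching the lower and upper sample quartiles satisfy a) and b). So the first coordinate has the limit law $G_\gamma$, whose tail is of order $x^{-1/\gamma}$, whereas the tail of $\Gamma_1^{-1}-1$ is of order $x^{-1}$.
\end{remark}

The second theorem concerns outliers on both sides.

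\begin{theorem}\label{th:two}
If, in addition to the assumptions of Theorem \ref{th:one}, $f_0(-x)=f_0(x)$ for all $x$, then
\[
\Bigl(\frac{|\hat Y|_{(n)}-b_{2n}}{a_{2n}},\ldots,\frac{|\hat Y|_{(n-s+1)}-b_{2n}}{a_{2n}}\Bigr)\dto L_\gamma
\qquad\text{as }n\to\infty.
\]
\end{theorem}

The tests of \cite{BP} use the particular sequences
\begin{equation}\label{eq:ab}
b_n=F_0^{-1}(1-1/n),\qquad a_n=1/(nf_0(b_n)).
\end{equation}
That these are normalizing is stated there without proof. It is a classical consequence of the monotonicity of the density in the tail (see \cite[Chapter 1]{Resnick}). The proof of Theorems \ref{th:one} and \ref{th:two} does not use this fact. We prove it too, so that their application to \eqref{eq:ab} needs no outside reference.

\begin{theorem}\label{th:const}
If $F\in{\cal G}_\gamma$, $\gamma\ge0$, and $S(x)>0$ for all $x$, then the sequences \eqref{eq:ab} are normalizing.
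\end{theorem}

\subsection{Idea of the proof}

The variables $S(Y_j)$ are uniform, so $nS(Y_{(n-i+1)})$ has the limit $\Gamma_i$ whatever $F_0$ is. Estimation moves the logarithm of a large observation by $O_P(n^{-1/2})$. Condition A c) states precisely that
\[
\frac{d\sqrt{S(x)}}{d\ln x}=-\frac{r(x)}2\to0 .
\]
So estimation moves $\sqrt{nS}$ by $\sqrt n\cdot O_P(n^{-1/2})\cdot o_P(1)=o_P(1)$, and
\begin{equation}\label{eq:free}
\bigl(nS(\hat Y_{(n)}),\ldots,nS(\hat Y_{(n-s+1)})\bigr)\dto(\Gamma_1,\ldots,\Gamma_s).
\end{equation}
Theorem \ref{th:one} follows on substituting the normalized z-scores for $x$ in the definition \eqref{eq:doa}.

\begin{remark}\label{rem:free}\normalfont
Steps 1 and 2 in the Appendix prove \eqref{eq:free} from Condition A alone, with no domain of attraction. Hence
\[
\max_{1\le i\le s}\bigl\{1-F_{\chi^2_{2i}}\bigl(2nS(\hat Y_{(n-i+1)})\bigr)\bigr\}
\dto\max_{1\le i\le s}\bigl\{1-F_{\chi^2_{2i}}(2\Gamma_i)\bigr\},
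\]
where $F_{\chi^2_{2i}}$ is the chi-square c.d.f. with $2i$ degrees of freedom. The limit is the variable $V^+(s)$ of \cite{BP}. Thus the asymptotic critical values computed there also apply to the statistic on the left, which contains none of $\gamma$, $a_n$, $b_n$.
\end{remark}

\section{Comparative analysis of the proofs}
\label{sec:compare}

In the one-sided case, \cite{BP} splits the normalized z-score into three terms. The main term is handled by Theorem 2.1.1 of \cite{dHF}, which is Theorem \ref{th:one} with $\hat\mu=\mu$ and $\hat\sigma=\sigma$. That result rests in turn on a limit theorem for exponential order statistics and on the description of ${\cal G}_\gamma$ by quantile functions. The other two terms are bounded by inserting \eqref{eq:ab}. The argument is brief, but the limit law itself is imported.

In the two-sided case, \cite{BP} uses another decomposition. It needs the domain of attraction and the normalizing sequences of $|Y_j|$. The quoted theorem is then applied twice: once for the main term, and once to control a remainder containing $|Y|_{(n)}$. Table \ref{tab:compare} lists the differences.

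\begin{table}[ht]
\caption{Ingredients of the proofs of Theorems \ref{th:one} and \ref{th:two}}\label{tab:compare}
\centering
\smallskip
\begin{tabular}{|l|c|c|}
\hline
 & Proof in \cite{BP} & New proof\\
\hline
Extreme value theorem for known parameters & quoted & not used\\
Quantile description of ${\cal G}_\gamma$ & inside the quoted theorem & not used\\
Formulas for $a_n,b_n$ and bounds on $1/a_n$, $b_n/a_n$ & needed & not used\\
Domain of attraction of $|Y_j|$ & needed & not used\\
Two-sided case & separate argument & same argument\\
\hline
\end{tabular}
\end{table}

Several ingredients of the new proof are old. Step 1 is the textbook computation for uniform order statistics (see \cite{Reiss}), and Step 3 is a standard use of P\'olya's theorem. Theorem \ref{th:const} is proved by the usual monotone density argument. Limits of the type \eqref{eq:free} belong to the theory of Chauvenet's test \cite{BU,IK,Khalfina,Pagurova}. We have not compared \eqref{eq:free} with the full texts of those papers and claim no priority for it. Our contribution is the square root estimate of Step 2 and the shorter route to both theorems which it allows.

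\section{Conclusion}

The limit theorems behind the outlier tests of \cite{BP} follow from the density of uniform order statistics, one inequality and the definition of a domain of attraction. No assumption has been added. For $\gamma\notin\{0,1\}$ the tests should use the corrected vector \eqref{eq:L} or the statistic of Remark \ref{rem:free}.

\begin{thebibliography}{9}

\bibitem{BP}
V. Bagdonavi\v{c}ius and L. Petkevi\v{c}ius. Multiple outlier detection tests for parametric models. arXiv:1910.10426, 2019. Journal version: \emph{Mathematics}, 8, 2020. Theorem numbers refer to the arXiv version.

\bibitem{Berman}
S. M. Berman. Limiting distribution of the studentized largest observation. \emph{Skandinavisk Aktuarietidskrift}, 45, 1962.

\bibitem{BU}
L. N. Bol'shev and M. K. Ubaidullaeva. The Chauvenet test in the classical theory of errors. \emph{Theory Probab. Appl.}, 19(4):683--692, 1975.

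\bibitem{dHF}
L. de Haan and A. Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem{IK}
I. A. Ibragimov and N. M. Khalfina. Some asymptotical results related to the Chauvenet test. \emph{Theory Probab. Appl.}, 23(3):593--597, 1979.

\bibitem{Khalfina}
N. M. Khalfina. Rejection of the outlying observations with the test of Chauvenet (in Russian). \emph{Zap. Nauchn. Sem. LOMI}, 153:153--159, 1986.

\bibitem{Pagurova}
V. I. Pagurova. On Chauvenet's test for finding several outliers. \emph{Theory Probab. Appl.}, 30(3):594--598, 1986.

\bibitem{Reiss}
R.-D. Reiss. \emph{Approximate Distributions of Order Statistics}. Springer, 1989.

\bibitem{Resnick}
S. I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\end{thebibliography}

\appendix
\section{Proofs of the theorems}
\label{sec:proofs}

Besides Slutsky's lemma and the continuous mapping theorem, we use two general facts. Pointwise convergence of probability densities to a probability density implies convergence in distribution (Scheff\'e). Pointwise convergence of c.d.f.'s to a continuous c.d.f. is uniform on $\mathbf R$ (P\'olya).

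\medskip
\noindent{\bf Proof of Theorems \ref{th:one} and \ref{th:two}.}
For $i=1,\ldots,s$ set
\[
(m,Z_i,\hat Z_i)=
\begin{cases}
(n,\ Y_{(n-i+1)},\ \hat Y_{(n-i+1)})&\text{for Theorem \ref{th:one}},\\
(2n,\ |Y|_{(n-i+1)},\ |\hat Y|_{(n-i+1)})&\text{for Theorem \ref{th:two}},
\end{cases}
\]
and put $T_i=mS(Z_i)$, $\hat T_i=mS(\hat Z_i)$.

\smallskip
{\bf Step 1.}
The variables $S(Y_j)$, and in the symmetric case the variables $2S(|Y_j|)$, form a uniform sample on $(0,1)$. Its $s$ smallest members are $T_1/n,\ldots,T_s/n$. So $(T_1,\ldots,T_s)$ has the density
\[
\frac{n(n-1)\cdots(n-s+1)}{n^s}\Bigl(1-\frac{t_s}{n}\Bigr)^{n-s},\qquad 0<t_1<\cdots<t_s<n.
\]
This tends to $e^{-t_s}$, the density of $(\Gamma_1,\ldots,\Gamma_s)$ on $0<t_1<\cdots<t_s$. Hence $(T_i)_{i=1}^s\dto(\Gamma_i)_{i=1}^s$. Also $Z_i\to\infty$ in probability, since $\PP\{Z_i\le K\}\le\PP\{T_i\ge mS(K)\}\to0$ for every $K$.

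\smallskip
{\bf Step 2.}
We have $\hat\sigma\hat Y_j-\sigma Y_j=\mu-\hat\mu$ for all $j$. Neither taking absolute values nor sorting increases the largest coordinate difference between two vectors, so in both cases $|\hat\sigma\hat Z_i-\sigma Z_i|\le|\hat\mu-\mu|$. Dividing by $\hat\sigma |Z_i|$ and using Condition A a), b), we get
\[
\hat Z_i/Z_i=\sigma/\hat\sigma+O_P(n^{-1/2})=1+O_P(n^{-1/2}).
\]
Thus $M_i=\min(Z_i,\hat Z_i)\to\infty$ in probability. On the event $\{M_i>0\}$, whose probability tends to one,
\[
\Bigl|\sqrt{\hat T_i}-\sqrt{T_i}\Bigr|
=\frac{\sqrt m}{2}\,\Bigl|\int_{Z_i}^{\hat Z_i}r(x)\,\frac{dx}{x}\Bigr|
\le\sqrt m\,\Bigl|\ln\frac{\hat Z_i}{Z_i}\Bigr|\cdot\sup_{x\ge M_i}r(x)
=O_P(1)\cdot o_P(1)
\]
by Condition A c). Together with Step 1, this gives $(\hat T_i)_{i=1}^s\dto(\Gamma_i)_{i=1}^s$.

\smallskip
{\bf Step 3.}
The convergence in \eqref{eq:doa} is uniform in $x$, so we may substitute $W_i=(\hat Z_i-b_m)/a_m$ for $x$. Since $\hat T_i=O_P(1)$,
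\[
G_\gamma(W_i)=F_0^m(\hat Z_i)+o_P(1)=(1-\hat T_i/m)^m+o_P(1)=e^{-\hat T_i}+o_P(1).
\]
Hence $(G_\gamma(W_i))_{i=1}^s\dto(e^{-\Gamma_i})_{i=1}^s$. The limit lies in the open cube $(0,1)^s$. So, with probability tending to one, all $G_\gamma(W_i)$ lie in $(0,1)$, and then $W_i=G_\gamma^{-1}(G_\gamma(W_i))$. As $G_\gamma^{-1}$ is continuous on $(0,1)$, we conclude that $(W_1,\ldots,W_s)\dto L_\gamma$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:const}.}
Since $S>0$ and $f_0$ is unimodal, $f_0$ is positive, continuous and non-increasing on some half-line $(x_0,\infty)$. So $S$ is differentiable and convex there, and \eqref{eq:ab} is well defined for large $n$.

Let $\alpha_n,\beta_n$ be any normalizing sequences, and set $H_n(x)=nS(\alpha_nx+\beta_n)$. Taking logarithms in \eqref{eq:doa} gives $H_n(x)\to H(x):=-\ln G_\gamma(x)$ whenever $1+\gamma x>0$. On this interval $H$ is strictly decreasing, with $H(0)=1$ and $H'(0)=-1$. At $x_n=(b_n-\beta_n)/\alpha_n$ we have
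\[
H_n(x_n)=1,\qquad -H_n'(x_n)=\alpha_n/a_n .
\]

Fix $h>0$ with $2\gamma h<1$. For large $n$ we have $H_n(h)<1<H_n(-h)$, and so $|x_n|<h$. Moreover, $S(\beta_n-2h\alpha_n)=H_n(-2h)/n\to0$, so $\beta_n-2h\alpha_n\to\infty$. Hence for large $n$ the function $H_n$ is convex on $[-2h,2h]$, and
\[
\frac{H_n(h)-H_n(2h)}{h}\le\frac{\alpha_n}{a_n}\le\frac{H_n(-2h)-H_n(-h)}{h}.
\]
Letting $n\to\infty$ and then $h\to0$, we obtain $x_n\to0$ and $\alpha_n/a_n\to1$. Therefore $a_nx+b_n=\alpha_n(x+o(1))+\beta_n$ for each $x$. The uniform convergence in \eqref{eq:doa} for $\alpha_n,\beta_n$ and the continuity of $G_\gamma$ now give $F_0^n(a_nx+b_n)\to G_\gamma(x)$. \hfill$\square$

\end{document}
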